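\documentclass[preprint,3p,authoryear]{elsarticle}
\usepackage{amsthm,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}[0,\infty)}
\newcommand{\one}{\mathbf{1}}
\newcommand{\toM}{\overset{M_1}{\Longrightarrow}}

\begin{document}
\begin{frontmatter}

\title{A short proof of Tyran-Kami\'nska's functional limit theorem for linear processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Tyran-Kami\'nska that transfers weak convergence of partial
sums, in the Skorohod $M_1$ topology, from dependent heavy-tailed innovations to a linear process.
The hypotheses are the original ones: identical distributions, regular variation, summability and
moment conditions, and either nonnegative coefficients or a continuous limit. The proof rests on a
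pathwise inequality: averaging small time shifts of a real function does not increase its $M_1$
oscillation, apart from widening the window.
\end{abstract}
\begin{keyword}
linear process\sep functional limit theorem\sep Skorohod $M_1$ topology\sep oscillation function

\MSC 60F17\sep 60F05
\end{keyword}

\end{frontmatter}

\section{Introduction}

Let $\{\xi_j\colon j\in\Z\}$ be identically distributed real random variables, not necessarily
independent or stationary, and let
\begin{equation}\label{e:lin}
Z_j=\sum_{k\in\Z}a_k\xi_{j-k},\quad j\in\Z,
\end{equation}
be the linear process with these innovations and with real coefficients such that
$\bar A=\sum_k|a_k|<\infty$. Put $A=\sum_k a_k$. Given constants $b_n>0$ and $c_n$, we compare the
partial sum processes
\[
S_n(t)=\frac1{b_n}\sum_{j=1}^{[nt]}(\xi_j-c_n)\quad\text{and}\quad
X_n(t)=\frac1{b_n}\sum_{j=1}^{[nt]}(Z_j-Ac_n),\quad t\ge0.
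\]
Their paths lie in the space $\D$ of right-continuous functions with left limits. The question is
whether weak convergence of $S_n$ to a process $X$ forces that of $X_n$ to $AX$. We write $\toM$ for
weak convergence in $\D$ with the $M_1$ topology of \cite{skorohod56}, which is weaker than the usual
$J_1$ topology; see \citet[Chapter~12]{whitt02}.

For independent innovations attracted to a non-normal stable law, the limit of $X_n(1)$ was found by
\cite{astrauskas83} and \cite{davisresnick85}. \cite{avramtaqqu92} showed that $J_1$ convergence
fails in general. They proved $M_1$ convergence for nonnegative coefficients satisfying
\eqref{a:sum} below, with a further decay condition when the index of stability exceeds one. That
condition was removed by \cite{tyran10}, and by \cite{louhichirio11} as an application of a theorem
on associated sequences; see also \cite{balan16}. The result of \citet[Theorem~1]{tyran10} needs
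neither independence nor association, and our purpose is to give a simpler proof of it.

Its hypotheses are as follows. For some $\alpha\in(0,2]$,
\begin{equation}\label{a:rv}
H(x)=\E\bigl(\xi_1^2\one\{|\xi_1|\le x\}\bigr)\quad\text{is regularly varying at infinity with index }2-\alpha,
\end{equation}
and
\begin{equation}\label{a:sum}
\sum_{k\in\Z}|a_k|^r<\infty\quad\text{for some } r\in(0,1]\text{ with } r<\alpha .
\end{equation}
The norming and centering constants satisfy
\begin{equation}\label{a:bn}
b_n\to\infty,\qquad c_n/b_n\to0,\qquad \limsup_{n\to\infty}nb_n^{-2}H(b_n)<\infty .
\end{equation}
Finally, for some $p\ge1$ and every $T>0$,
\begin{equation}\label{a:max}
\limsup_{n\to\infty}\sup_{k\in\Z}\E M_{n,k}^p<\infty,\quad\text{where}\quad
M_{n,k}=\max_{1\le l\le[nT]}\Bigl|\frac1{b_n}\sum_{j=1}^l
\bigl(\xi_{j-k}\one\{|\xi_{j-k}|\le b_n\}-c_n\bigr)\Bigr| .
\end{equation}

\begin{theorem}[\citealp{tyran10}]\label{th:main}
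Suppose that \eqref{a:rv}--\eqref{a:max} hold and that $S_n$ converges weakly to a process $X$ in
$\D$ with the $J_1$ or the $M_1$ topology. If all $a_k$ are nonnegative, or if the paths of $X$ are
continuous, then
\[
X_n\toM AX .
\]
When $\alpha<1$ and $\limsup_{n\to\infty}nb_n^{-1}|c_n|<\infty$, condition \eqref{a:max} need not be
assumed.
\end{theorem}

\begin{remark}
For independent innovations and $c_n=\E(\xi_1\one\{|\xi_1|\le b_n\})$, Doob's inequality gives
$\E M_{n,k}^2\le4Tnb_n^{-2}H(b_n)$, so \eqref{a:max} follows from \eqref{a:bn}. This application, and
one to $\rho$-mixing innovations, are Corollaries~1 and~2 of \cite{tyran10}.
\end{remark}

The original proof first obtains a limit theorem for each shifted sequence of innovations from the
extended continuous mapping theorem. Finitely many of these processes are then added, which requires
their joint convergence and a theorem on the $M_1$ continuity of addition
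\citep[Theorem~12.7.3]{whitt02}. The rest of the series is estimated by H\"older's inequality and a
maximal inequality, with separate arguments for $\alpha>1$ and $\alpha\le1$, and a theorem on
iterated weak limits finishes the proof. We know of no other proof in this generality. The later work
of \cite{krizmanic20} on dependent innovations also passes through finite order moving averages and
reuses the same estimate of the remainder.

Our proof uses none of these tools. It verifies Skorohod's criterion for $M_1$ convergence directly.
This is the route of \cite{avramtaqqu92}, but their probabilistic estimates of the oscillation are
replaced by a deterministic observation: \emph{the $M_1$ oscillation of a real function on an interval
is the smaller of its largest rise and its largest fall}. Rise and fall are both sublinear, so they
pass through a filter with nonnegative coefficients. Hence $X_n$ inherits the oscillation condition
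from $S_n$ (Lemma~\ref{l:osc}). The error is controlled by one bound on $r$th moments, the same for
all $\alpha$ (Lemma~\ref{l:mom}).

From \cite{tyran10} we keep the truncation at level $b_n$, the use of Karamata's theorem, and the
comparison of shifted innovations with time shifts of $S_n$. Cutting off at a slowly growing index is
a standard device, used for linear processes by \cite{balan16}. Treating rises and falls separately
is close in spirit to the use of association by \cite{louhichirio11}. In approximation theory the
$M_1$ oscillation is known as the modulus of non-monotonicity and has long been used to study
averaging operators \citep{martynyuk69,sendov90}. We therefore claim no priority for the elementary
Lemma~\ref{l:osc}; our contribution is its use in proving Theorem~\ref{th:main}.

\section{Proof of Theorem~\ref{th:main}}\label{s:proof}

For a bounded real function $\psi$ on an interval $I$, define its $M_1$ oscillation by
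\[
w(\psi,I)=\sup\bigl\{\operatorname{dist}\bigl(\psi(t_2),[\psi(t_1),\psi(t_3)]\bigr)\colon
t_1\le t_2\le t_3\text{ in }I\bigr\},
\]
where $[\psi(t_1),\psi(t_3)]$ is the segment joining the two values, in either order. For
$\psi\in\D$, let $w_T(\psi,\delta)$ be the supremum of $w(\psi,I)$ over the intervals
$I\subset[0,T]$ of length at most $\delta$, and put
\[
\|\psi\|_T=\sup_{0\le t\le T}|\psi(t)|,\qquad
v_T(\psi,\delta)=\sup\{|\psi(t)-\psi(s)|\colon s,t\in[0,T],\ |t-s|\le\delta\}.
\]

We use two classical theorems. The first is the criterion of \citet[Theorem~3.2.1]{skorohod56}; see
also \citet[Proposition~2]{avramtaqqu92} and, for the passage from compact intervals to the
half-line, \citet[Section~12.9]{whitt02}. Processes with paths in $\D$ satisfy $V_n\toM V$ if and
only if
\begin{itemize}
\item[(a)] the finite-dimensional distributions of $V_n$ converge to those of $V$ at all times
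outside some countable subset of $(0,\infty)$, and
\item[(b)] $\lim_{\delta\to0}\limsup_{n\to\infty}\Pr(w_T(V_n,\delta)>\varepsilon)=0$ for all
$T,\varepsilon>0$.
\end{itemize}
If $V_n\toM V$ and $V$ has continuous paths, then (b) also holds with $v_T$ in place of $w_T$.
Indeed, $M_1$ convergence to a continuous function is locally uniform, so $v_T(V_n,\delta)$ converges
in distribution to $v_T(V,\delta)$, which tends to $0$ with $\delta$.

The second is Karamata's theorem \citep[Theorems~1.6.4 and~1.6.5]{bgt87}. Under \eqref{a:rv} it
gives, as $x\to\infty$,
\begin{align}
\E\bigl(|\xi_1|^r\one\{|\xi_1|>x\}\bigr)&=O\bigl(x^{r-2}H(x)\bigr)&&\text{if }0<r<\alpha,\label{e:k1}\\
\E\bigl(|\xi_1|\one\{|\xi_1|\le x\}\bigr)&=O\bigl(x^{-1}H(x)\bigr)&&\text{if }\alpha<1.\label{e:k2}
\end{align}

We begin with the pathwise inequality. As usual, $t^+=\max\{t,0\}$.

\begin{lemma}\label{l:osc}
Let $\psi\in\D$, $T>0$, $0<\delta\le1$, and $\varphi(t)=\sum_{|k|\le m}a_k\psi((t-h_k)^+)$, where
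$|h_k|\le\delta$. If the $a_k$ are nonnegative, then
\[
w_T(\varphi,\delta)\le\bar A\,w_{T+1}(\psi,3\delta).
\]
For coefficients of arbitrary signs, the same bound holds with $v_{T+1}$ in place of $w_{T+1}$.
\end{lemma}

\begin{proof}
For a bounded real function $f$ on an interval $I$, let
$R(f,I)=\sup\{f(t)-f(s)\colon s\le t\text{ in }I\}$ be its largest rise. We claim that
\begin{equation}\label{e:min}
w(f,I)=\min\{R(f,I),R(-f,I)\}.
\end{equation}
If $f(t_2)$ is at distance $d>0$ from $[f(t_1),f(t_3)]$, then one of the increments $f(t_2)-f(t_1)$
and $f(t_3)-f(t_2)$ is at least $d$ and the other is at most $-d$. This proves ``$\le$''. Conversely,
suppose that $f(t)-f(s)\ge d$ and $f(s')-f(t')\ge d$, where $d>0$, $s<t$ and $s'<t'$. Reversing time
exchanges rises and falls and preserves $w$, so we may assume that $f(t)\ge f(s')$. Then also
$f(t)-f(t')\ge d$. The triple $(s,t,t')$ if $t\le t'$, or the triple $(s',t',t)$ if $t'<t$, shows that
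$w(f,I)\ge d$. This proves \eqref{e:min}.

Now let $I\subset[0,T]$ have length at most $\delta$, and let $I'$ be its closed
$\delta$-neighbourhood in $[0,\infty)$. Then $I'\subset[0,T+1]$ has length at most $3\delta$. Each map
$t\mapsto(t-h_k)^+$ is nondecreasing and sends $I$ into $I'$. Thus, for nonnegative $a_k$,
\[
R(\varphi,I)\le\bar A\,R(\psi,I')\quad\text{and}\quad R(-\varphi,I)\le\bar A\,R(-\psi,I'),
\]
and \eqref{e:min} gives $w(\varphi,I)\le\bar A\,w(\psi,I')$. For arbitrary signs,
$w(\varphi,I)\le R(\varphi,I)\le\bar A\,v_{T+1}(\psi,3\delta)$.
\end{proof}

From now on $r$ is the exponent in \eqref{a:sum}. Since $r\le1$, we have
$(\sum_i|x_i|)^r\le\sum_i|x_i|^r$, which we use without comment. In particular, as
$\E|\xi_1|^r<\infty$ by \eqref{e:k1}, the series \eqref{e:lin} converges absolutely almost surely.
Therefore
\begin{equation}\label{e:rep}
X_n=\sum_{k\in\Z}a_kS_{n,k},\quad\text{where}\quad
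S_{n,k}(t)=\sum_{j=1}^{[nt]}\eta_{n,j-k}\quad\text{and}\quad\eta_{n,j}=\frac{\xi_j-c_n}{b_n}.
\end{equation}

\begin{lemma}\label{l:mom}
Assume \eqref{a:rv}--\eqref{a:bn}. Suppose that \eqref{a:max} holds, or that $\alpha<1$ and
$\limsup_{n\to\infty}nb_n^{-1}|c_n|<\infty$. Then
\begin{equation}\label{e:mom}
\limsup_{n\to\infty}\sup_{k\in\Z}\E\|S_{n,k}\|_T^r<\infty\quad\text{for every }T>0.
\end{equation}
\end{lemma}

\begin{proof}
The second alternative implies \eqref{a:max} with $p=1$, because
\[
\sup_k\E M_{n,k}\le nTb_n^{-1}\bigl(\E(|\xi_1|\one\{|\xi_1|\le b_n\})+|c_n|\bigr)=O(1)
\]
by \eqref{e:k2} and \eqref{a:bn}. So assume \eqref{a:max}. Separating the innovations that exceed
$b_n$ in absolute value, we get
\[
\E\|S_{n,k}\|_T^r\le\E M_{n,k}^r+nTb_n^{-r}\E\bigl(|\xi_1|^r\one\{|\xi_1|>b_n\}\bigr).
\]
The first term is at most $1+\E M_{n,k}^p$. The second is $O(1)$ by \eqref{e:k1} and \eqref{a:bn}.
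\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Since $J_1$ convergence implies $M_1$ convergence, the sequence $S_n$ satisfies (a) and (b) with
limit $X$. We show that $X_n$ satisfies them with limit $AX$.

By \eqref{a:bn}, $e_n:=\E|\eta_{n,1}|^r\le b_n^{-r}\E|\xi_1|^r+|c_n/b_n|^r\to0$. Choose integers
$m_n\to\infty$ with $m_ne_n\to0$ and $m_n/n\to0$, and define
\[
Y_n(t)=\sum_{|k|\le m_n}a_kS_n\bigl((t-k/n)^+\bigr),\qquad
B_n(t)=\sum_{|i-[nt]|\le m_n}|\eta_{n,i}|.
\]
For every $t$ we have $\E B_n(t)^r\le(2m_n+1)e_n\to0$. The variables $S_{n,k}(t)$,
$S_n((t-k/n)^+)$ and $S_n(t)$ are the sums of $\eta_{n,i}$ over the ranges
\[
-k<i\le[nt]-k,\qquad 0<i\le[nt]-k,\qquad 0<i\le[nt],
\]
respectively. If $|k|\le m_n$, the first two sums thus differ by at most $B_n(0)$, and the last two
by at most $B_n(t)$. The first comparison, together with \eqref{e:rep}, \eqref{e:mom} and
\eqref{a:sum}, gives for every $T>0$
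\begin{equation}\label{e:close}
\E\|X_n-Y_n\|_T^r\le\bar A^r\,\E B_n(0)^r+
\Bigl(\sup_k\E\|S_{n,k}\|_T^r\Bigr)\sum_{|k|>m_n}|a_k|^r\longrightarrow0 .
\end{equation}
The second gives $|Y_n(t)-A_nS_n(t)|\le\bar AB_n(t)$, where $A_n=\sum_{|k|\le m_n}a_k\to A$. Hence
$X_n(t)-A_nS_n(t)\to0$ in probability for each $t\ge0$, and (a) for $X_n$ follows from (a) for $S_n$.

Next fix $T>0$ and $0<\delta\le1$, and let $n$ be so large that $m_n/n\le\delta$. If the $a_k$ are
nonnegative, then \eqref{e:min} and Lemma~\ref{l:osc} yield
\[
w_T(X_n,\delta)\le w_T(Y_n,\delta)+2\|X_n-Y_n\|_T
\le\bar A\,w_{T+1}(S_n,3\delta)+2\|X_n-Y_n\|_T .
\]
So (b) for $X_n$ follows from (b) for $S_n$ and \eqref{e:close}. For arbitrary signs the same bound
holds with $v_{T+1}$ in place of $w_{T+1}$, which gives (b) when $X$ has continuous paths.
\end{proof}

\section{Final remarks}

Regular variation and the equality of the distributions served only to obtain \eqref{e:mom} and
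$e_n\to0$. With $e_n=\sup_j\E|\eta_{n,j}|^r$, the proof of Theorem~\ref{th:main} therefore gives the
following statement about arrays.

\begin{theorem}\label{th:array}
Let $0<r\le1$ and $\sum_k|a_k|^r<\infty$. Let $\{\eta_{n,j}\colon n\ge1,\ j\in\Z\}$ be real random
variables such that $\sup_j\E|\eta_{n,j}|^r$ is finite and tends to $0$ as $n\to\infty$. Suppose that
the processes $S_{n,k}(t)=\sum_{j=1}^{[nt]}\eta_{n,j-k}$ satisfy \eqref{e:mom} and that
$S_{n,0}\toM X$. If all $a_k$ are nonnegative, or if the paths of $X$ are continuous, then
$\sum_ka_kS_{n,k}\toM AX$.
\end{theorem}

The sign condition enters only through the first bound of Lemma~\ref{l:osc}, and it cannot be dropped
there. The function $\psi=\one_{[1,\infty)}$ is monotone, so its $M_1$ oscillation vanishes. But for
$0<h<\delta\le1$ the function $\varphi(t)=\psi(t)-\psi((t-h)^+)$ has $w_2(\varphi,\delta)=1$. This is
the pathwise form of the example $Z_j=\xi_j-\xi_{j-1}$ of \cite{avramtaqqu92}.

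\end{document}
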